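# THE EXACT RANGE OF VALIDITY OF OSMOLOVSKII'S SECOND-ORDER SUFFICIENT CONDITION FOR POSITIVELY INDEPENDENT MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems of ordinary differential equations with endpoint constraints and $C^2$ mixed constraints $g(u,y)\le0$ whose active gradients in $u$ are positively linearly independent. We find all such $g$ for which Osmolovskii's second-order condition is sufficient for a local minimum, whatever the dynamics, cost and endpoint constraints, additional variables being allowed. The criterion is a locally uniform estimate $|bg_y|\le L|bg_u|$ for all combinations $b$, of arbitrary signs, of active constraints. Under this estimate the condition gives bounded strong quadratic growth of the violation function. For every $g$ violating it, we construct counterexamples to both the sufficient and the necessary condition. We also give a polynomial $g$ which satisfies the estimate and for which the necessary condition still fails.

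**Mathematics Subject Classification.** 49K15.

**Keywords and phrases.** Mixed constraints, positive linear independence, critical cone, quadratic growth, constraint qualification.

## 1. Introduction

This paper asks how far the hypothesis of linear independence of gradients (LIG) can be relaxed in the second-order theory of bounded strong minima. For mixed constraints satisfying LIG, a no-gap pair of conditions was announced in Levitin *et al.* [9]; for proofs see Osmolovskii [11,12]. The sufficient condition has two parts: growth of the Hamiltonian, and coercivity on the critical cone of a maximum of quadratic forms. Our starting point is its treatment in [13], Theorem 4.1, for pure control constraints.

First-order theory needs only positive linear independence of gradients (PLIG). For pure control constraints under PLIG, Bonnans and Osmolovskii [2] obtained no-gap conditions, assuming a qualification and a restoration property of the endpoint constraints. The introduction of [13] raises the question of removing these two assumptions. Bonnans, Dupuis and Pfeiffer [1] proved sufficiency for mixed and state constraints without LIG, but with square integrable critical directions and a Legendre form hypothesis. Neither is required in [13].

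We determine exactly which mixed constraints satisfying PLIG admit the theorem of [13]. The answer is a *two-sided slope condition* (TS).

* Under TS the theorem holds with no qualification of the endpoint constraints (Thm. 3.2). TS covers all mixed constraints with LIG and all pure control constraints with PLIG. In particular, this settles the sufficiency half of the question in [13].
* For **every** $g$ without TS, the condition fails to guarantee even a weak minimum in some problem built on $g$. In another such problem, the necessary condition fails at a strict global minimum (Thm. 3.3).
* The two halves of the no-gap pair have different ranges of validity: the necessary condition fails for a cubic $g$ satisfying TS (Thm. 3.5). We do not determine the exact range of the necessary condition.

Thus, under PLIG, TS is a weakest qualification in the spirit of Gould and Tolle [5]. Restricted to nonnegative combinations, the estimate in TS is the bounded slope condition of Clarke and de Pinho [4], and follows from PLIG. For affine equality constraints, the implication $bg_u=0\Rightarrow bg_y=0$ appears in the first-order theory of Li and Ye [10]. That infinitely many inequalities can produce an extra second-order term is the known envelope-like effect [7,14]. Our counterexamples to the necessary condition are instances of it; the point is that they exist for every $g$ without TS, and for some $g$ with TS.

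Section 2 fixes the setting and Section 3 states the results. Four lemmas are formulated in Section 4. The three theorems are proved in Sections 5–7, and the lemmas in Section 8.

## 2. The problem. Multipliers and growth of order $\gamma$

Problem (P) is posed on $[0,1]$ for $w=(u,y)\in\mathcal W:=L^\infty(0,1;\mathbb R^m)\times W^{1,1}(0,1;\mathbb R^n)$:

$$J=\phi_0(\eta)\to\min,\qquad \phi_i(\eta)\le0\ (i\in\mathcal I),\qquad \phi_i(\eta)=0\ (i\in\mathcal E),$$
$$\dot y=f(u,y),\qquad g(u,y)\le0\quad\text{a.e.}$$

Here $\eta=(y(0),y(1))$, the sets $\mathcal I,\mathcal E$ are finite, $g$ has $q$ components, and all data are $C^2$. A *weak minimum* is a local minimum in $\mathcal W$. Put

$$Z=\{w\in\mathbb R^{m+n}\mid g(w)\le0\},\quad U(y)=\{u\mid (u,y)\in Z\},\quad I(w)=\{j\mid g_j(w)=0\}.$$

**PLIG is assumed throughout:** if $w\in Z$ and the row vector $a\ge0$ is supported on $I(w)$, then $ag_u(w)=0$ implies $a=0$.

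By Gordan's theorem, each $\bar w\in Z$ has a direction $d$ with $g_{ju}(w)d\le-1$ for $j\in I(\bar w)$ and $w$ near $\bar w$. Using these directions and a finite cover, we get for each compact $Q\subset Z$:

$$|a|\le N|ag_u(w)|\quad\text{for } w\in Q \text{ and } a\ge0 \text{ supported on } I(w),\tag{2.1}$$
$$\operatorname{dist}(u,U(y))\le N|g(u,y)_+|\quad\text{for }(u,y)\text{ in a neighborhood of }Q.\tag{2.2}$$

The letter $N$ denotes constants which may change from line to line.

Fix a feasible $w^0=(u^0,y^0)$ with endpoints $\eta^0$. Let $H=pf$, $\overline H=pf+ag$ and $\varphi^\mu=\sum\mu_i\phi_i$. The set $\Lambda_0$ consists of the triples $\lambda=(\mu,p,a)$, with $p$ Lipschitz and $a\in L^\infty$, which satisfy along $w^0$

$$|\mu|=1,\quad \mu_0\ge0,\quad \mu_i\ge0,\ \mu_i\phi_i=0\ (i\in\mathcal I),\quad a\ge0,\quad ag=0,$$
$$-\dot p=\overline H_y,\qquad \overline H_u=0,\qquad (-p(0),p(1))=\varphi^\mu_\eta .$$

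By (2.1) and Gronwall's inequality, $\Lambda_0$ is bounded.

The following notions are those of [13], written for mixed constraints. An *order function* $\Gamma$ is locally Lipschitz, positive off the origin, and equal to $|u|^2$ for $|u|<\varepsilon_\Gamma$. For a variation $\delta w$, with $\delta f$ and $\delta\phi_0$ denoting increments, set

$$\gamma(\delta w)=\|\delta y\|_\infty^2+\int_0^1\Gamma(\delta u)\,dt,$$
$$\sigma(\delta w)=(\delta\phi_0)_++\sum_{\mathcal I}\phi_i(\eta^0+\delta\eta)_++\sum_{\mathcal E}|\phi_i(\eta^0+\delta\eta)|+\|\delta\dot y-\delta f\|_1 .$$

State components are *unessential* if $f,g$ do not depend on them and the $\phi_i$ are affine in their endpoint values. The other components form $\underline y$. Let $S$ be the set of sequences $\{\delta w_k\}$ with

$$\sup_k\|\delta u_k\|_\infty<\infty,\qquad g(w^0+\delta w_k)\le0,\qquad |\delta y_k(0)|+\|\delta\underline y_k\|_\infty+\sigma(\delta w_k)\to0 .$$

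*Bounded strong $\gamma$-sufficiency* means that, for some $c>0$, every sequence in $S$ eventually satisfies $\sigma\ge c\gamma$. It implies a strict bounded strong minimum (*cf.* [13], Sect. 3), and in particular a weak minimum.

For $C>0$, let $M(C\Gamma)$ be the set of $\lambda\in\Lambda_0$ such that, for a.a. $t$,

$$H(u,y^0(t),p(t))-H(w^0(t),p(t))\ge C\Gamma(u-u^0(t))\quad\forall u\in U(y^0(t)).\tag{2.3}$$

The *critical cone* $\mathcal K$ consists of all $\delta w\in\mathcal W$ such that

$$\phi_i'(\eta^0)\delta\eta\le0\ \ (i=0\text{ or } i\in\mathcal I\text{ active}),\qquad \phi_i'(\eta^0)\delta\eta=0\ \ (i\in\mathcal E),\tag{2.4}$$
$$\delta\dot y=f'(w^0)\delta w,\qquad g_j'(w^0(t))\delta w(t)\le0\quad(j\in I(w^0(t)))\quad\text{a.e.}$$

Allowing $\delta u\in L^2$ gives a larger cone $\mathcal K_2$. Finally,

$$\Omega(\delta w,\lambda)=\tfrac12\langle\varphi^\mu_{\eta\eta}\delta\eta,\delta\eta\rangle+\tfrac12\int_0^1\langle\overline H_{ww}\delta w,\delta w\rangle\,dt .$$

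We shall examine three conditions.

**(SC)** For some order function $\Gamma$ and some $C,C_{\mathcal K}>0$, the set $M(C\Gamma)$ is nonempty and
$$\sup_{\lambda\in M(C\Gamma)}\Omega(\delta w,\lambda)\ge C_{\mathcal K}\big(|\delta y(0)|^2+\|\delta u\|_2^2\big)\quad\forall\,\delta w\in\mathcal K .$$

**(SC₂)** The same holds with $\mathcal K_2$ in place of $\mathcal K$.

**(NC)** $\sup_{\lambda\in\Lambda_0}\Omega(\delta w,\lambda)\ge0$ for all $\delta w\in\mathcal K$.

Condition (SC) is that of [13], Theorem 4.1. The necessary condition in [13], Remark 4.2, uses a subset of $\Lambda_0$, so it fails whenever (NC) does.

## 3. Two-sided slope condition. Main results

**Definition 3.1.** For $w\in Z$, let $\kappa(w)\in[0,\infty]$ be the infimum of all $L\ge0$ such that
$$|bg_y(w)|\le L|bg_u(w)|\quad\text{for all row vectors } b\text{ supported on }I(w).$$
We say that $g$ satisfies **TS** if $\kappa$ is bounded on every compact subset of $Z$.

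Let $G_u,G_y$ consist of the active rows of $g_u(w),g_y(w)$. If $\kappa(w)<\infty$, the range of $G_y$ lies in that of $G_u$. The matrix $R(w)=-G_u^+G_y$, where $G_u^+$ is the pseudoinverse, is then a Borel function of $w$, and

$$\|R(w)\|\le\kappa(w),\qquad g_j'(w)(R(w)z,z)=0\quad(j\in I(w),\ z\in\mathbb R^n).\tag{3.1}$$

Conversely, $\kappa(w)\le L$ if each unit vector $e$ admits $v$ with $|v|\le L$ and $G_uv+G_ye=0$.

If $g$ does not depend on $y$, then $\kappa=0$. LIG also implies TS, because $I(w')\subset I(w)$ for $w'$ near $w$.

**Theorem 3.2.** *Let $g$ satisfy PLIG, and let $\kappa$ be bounded on a neighborhood in $Z$ of the essential range of the feasible point $w^0$. Then (SC) implies bounded strong $\gamma$-sufficiency at $w^0$.*

A problem is *built on $g$* if it has the form (P), with a state $(y,x)$ and a control $(u,s)$, and its pointwise constraints are $g(u,y)\le0$ and possibly sign constraints $s_i\ge0$. The dimensions of $x$ and $s$ are arbitrary. These additions preserve PLIG and do not change $\kappa$.

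**Theorem 3.3.** *Let $g$ be any $C^2$ mapping satisfying PLIG but not TS. Then there are three problems built on $g$, each with a feasible point, having the following respective properties.*

*(a) There are no sign constraints. Condition (SC) holds with a single multiplier, for which the Hessian of $\overline H$ in the control is twice the identity. The point is not a weak minimum.*

*(b) There are two sign constraints. Condition (SC₂) holds with a single multiplier. The point is not a weak minimum.*

*(c) There are no additional controls. The point is a strict global minimum, $\Lambda_0\ne\emptyset$, and (NC) fails.*

*In all three problems the right endpoint is free, and the data are $C^\infty$ if $g$ is.*

Together the two theorems give the criterion.

**Corollary 3.4.** *For a $C^2$ mapping $g$ satisfying PLIG, the following are equivalent:*

1. *$g$ satisfies TS;*
2. *in every problem built on $g$, (SC) implies bounded strong $\gamma$-sufficiency;*
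3. *in every problem built on $g$ without sign constraints, (SC) implies a weak minimum;*
4. *in every problem built on $g$, (SC₂) implies a weak minimum.*

The necessary condition cannot be added to this list.

**Theorem 3.5.** *The mapping*
$$g(u_1,u_2,y)=(u_1y^2-u_2,\ -u_1y^2-u_2,\ -u_1-y)$$
*satisfies PLIG and TS. Some problem built on it, with $C^\infty$ data and no additional controls, has a strict global minimum at which $\Lambda_0\neq\emptyset$ and (NC) fails.*

**Remark 3.6.** TS is not a constant rank condition. It holds for every $g(u)$ with PLIG, and fails for the affine constraints $\pm y-u\le0$. Local uniformity also matters. For $\pm(u_1^3-y^2)-u_2\le0$, the function $\kappa$ is finite everywhere, but $\kappa\ge\frac23|y|^{-1/3}$ at the points with $y\neq0$ where both constraints are active. Theorem 3.3 applies to both examples.

## 4. Auxiliary assertions

For $\lambda\in\Lambda_0$ put
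$$\Delta_\lambda(t,w)=H(w,p(t))-H(w^0(t),p(t))-\overline H_y(t)\,(y-y^0(t)).$$
Let $\Theta_\lambda(t,w)$ be the remainder of the first-order Taylor expansion of $\overline H(\cdot,p(t),a(t))$ at $w^0(t)$. Then

$$\Delta_\lambda(t,w)=\Theta_\lambda(t,w)-a(t)g(w).\tag{4.1}$$

The first lemma extends (2.3) to neighboring states with only a quadratic loss.

**Lemma 4.1.** *Let $\kappa$ be bounded as in Theorem 3.2, and fix $C$ and $\Gamma$. There is $N$ such that every $M>0$ admits $\varepsilon>0$ for which*
$$\Delta_\lambda(t,w^0(t)+\delta w)\ge\tfrac C4\,\Gamma(\delta u)-N|\delta\underline y|^2\tag{4.2}$$
*for all $\lambda\in M(C\Gamma)$, a.a. $t$, and all vectors $\delta w$ with $w^0(t)+\delta w\in Z$, $|\delta u|\le M$, $|\delta\underline y|\le\varepsilon$.*

The second lemma adapts the support of the critical cone from [13], Section 7, which is a form of facial reduction [3]. This version needs no independence hypothesis.

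**Lemma 4.2.** *Let $B(t)$ and $D(t)$ be measurable matrices with $m$ columns, $B$ bounded. Suppose that $\{v_k\}$ is bounded in $L^2$, $(Dv_k)_+\to0$ in measure, and $\int Bv_k\,dt\to b$. Then there are sets $E_k\subset[0,1]$ and functions $v_k'\in L^\infty$ such that*
$$\operatorname{meas}E_k\to1,\qquad\|v_k'-v_k\chi_{E_k}\|_2\to0,$$
*and, for large $k$, $Dv_k'\le0$ a.e. and $\int Bv'_k\,dt=b$.*

The counterexamples use the following objects, fixed independently of $g$.

* $F\subset[0,1]$ is a perfect nowhere dense set of measure $9/10$ containing $0$ and $1$. Its complementary intervals in $[0,1]$ are $O_k$, $k\ge1$.
* $\theta_k:\mathbb R\to[0,1]$ is smooth, has compact support in $O_k$, and equals $1$ on a closed interval $O_k'$.
* $\psi_k\ge0$ is smooth, is supported in $O_k'$, and satisfies $\|\psi_k\|_{C^k}\le2^{-k}$. It equals a constant $c_k>0$ on a closed interval $O_k''$ of length $\ell_k>0$.

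The next statement is a constrained variant of the special curve lemma [8].

**Lemma 4.3.** *For $w_*\in Z$ there are numbers $\rho_k>0$ with the following property. If $w_k\in Z$ and $|w_k-w_*|<\rho_k$, then some $C^\infty$ path $w^0:\mathbb R\to Z$ satisfies $|w^0-w_*|\le1$ and $w^0=w_k$ on $O_k'$ for all $k$.*

**Lemma 4.4.** *Suppose that TS fails. Then there are $w_*\in Z$ and $L_0<\infty$ with the following property. For all $L,\rho>0$ one can find $\bar w\in Z$ with $|\bar w-w_*|<\rho$, a set $I'\subset I(\bar w)$ and a unit vector $e$ such that:*

*(i) no $v$ with $|v|\le L$ satisfies $g_j'(\bar w)(v,e)\le0$ for all $j\in I(\bar w)$ with equality for $j\in I'$;*

*(ii) $\bar w$ is a limit of points $w\in Z$ with $I(w)=I'$ and $\kappa(w)\le L_0$.*

The proofs are postponed to Section 8.

## 5. Proof of Theorem 3.2

### 5.1. Choice of a sequence

As in [13], Section 5, we use the Lagrange function $\Psi=\delta\varphi^\mu-\int p(\delta\dot y-\delta f)\,dt$. Integration by parts and the boundedness of $\Lambda_0$ give

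$$\Psi(\delta w,\lambda)=\delta\varphi^\mu-\varphi^\mu_\eta\delta\eta+\int_0^1\Delta_\lambda(t,w^0+\delta w)\,dt\le N\sigma(\delta w).\tag{5.1}$$

Consider a sequence in $S$. Its states are uniformly bounded and their essential components tend to zero, so $\delta\varphi^\mu-\varphi^\mu_\eta\delta\eta\to0$. By (4.2) and (5.1), $\int\Gamma(\delta u)\,dt\to0$. Since $|\delta u|^2\le\text{const}\cdot\Gamma(\delta u)$ along the sequence, we get $\|\delta f\|_1\to0$, then $\|\delta y\|_\infty\to0$, and so $\gamma\to0$. Moreover,

$$\|\delta f-f'(w^0)\delta w\|_1+\int_{\{|\delta u|\ge\varepsilon_\Gamma\}}|\delta u|\,dt=O(\gamma).\tag{5.2}$$

Suppose that $\gamma$-sufficiency fails. For each $k$, some sequence in $S$ has infinitely many members with $\sigma<\gamma/k$. Choose a sufficiently late one, $\delta w_k$, and put $\varepsilon_k=\sqrt{\gamma(\delta w_k)}>0$. We can arrange that:

* $\varepsilon_k\to0$ and $\sigma(\delta w_k)=o(\varepsilon_k^2)$;
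* the left side of (5.2) is $o(\varepsilon_k)$;
* (4.2) holds along $\delta w_k$.

Let $V_k=\{t\mid|\delta u_k(t)|\le\sqrt{\varepsilon_k}\}$. The integral of $|\delta u_k|$ outside $V_k$ is at most $o(\varepsilon_k)+\varepsilon_k^{3/2}$. In particular, $\operatorname{meas}V_k\to1$. Set
$$v_k=\chi_{V_k}\delta u_k/\varepsilon_k,\qquad z_k=\delta y_k/\varepsilon_k.$$
For large $k$ we have $\|v_k\|_2^2+\|z_k\|_\infty^2\le1$, and

$$\|\dot z_k-f_yz_k-f_uv_k\|_1\to0.\tag{5.3}$$

Passing to a subsequence, let $(z_k(0),z_k(1))\to(\zeta_0,\zeta_1)$. This limit satisfies (2.4), because $\sigma(\delta w_k)=o(\varepsilon_k)$.

### 5.2. Passage to critical directions

The matrix $R(t)=R(w^0(t))$ is bounded and measurable. Put $\tilde v_k=v_k-Rz_k$, and let $D(t)$ be $g_u(w^0(t))$ with its inactive rows replaced by zero. For $t\in V_k$ and active $j$, relation (3.1) and Taylor's formula give
$$g_{ju}\tilde v_k=g_j'(w^0)(v_k,z_k)\le N\varepsilon_k(|v_k|^2+1).$$
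Hence $(D\tilde v_k)_+\to0$ in measure.

Let $X$ be the fundamental matrix of $f_y+f_uR$, normalized at $t=0$, and let $B(t)=X(1)X(t)^{-1}f_u$. By (5.3),
$$\int B\tilde v_k\,dt\to\zeta_1-X(1)\zeta_0.$$
Lemma 4.2 provides $E_k$ and $\tilde v_k'$. Define
$$\dot z_k'=(f_y+f_uR)z_k'+f_u\tilde v_k',\qquad z_k'(0)=\zeta_0,\qquad v_k'=\tilde v_k'+Rz_k' .$$
For large $k$ we have $z_k'(1)=\zeta_1$, so $w_k':=(v_k',z_k')\in\mathcal K$ by (3.1). Since $\|\tilde v_k'-\tilde v_k\|_1\to0$, we also have

$$\|z_k'-z_k\|_\infty\to0,\qquad\|v_k'-v_k\chi_{E_k}\|_2\to0.\tag{5.4}$$

Replace $E_k$ by $E_k\cap V_k$. This leaves $v_k\chi_{E_k}$ unchanged.

### 5.3. The contradiction

On $E_k$ the variations $\delta w_k$ tend to zero uniformly. There we use $\Delta_\lambda\ge\Theta_\lambda$ and expand $\Theta_\lambda$ to second order. On the complement $E_k^c$ we use (4.2). By (5.1) and (5.4), uniformly in $\lambda\in M(C\Gamma)$,

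$$\Omega(w_k',\lambda)+\frac C{4\varepsilon_k^2}\int_{E_k^c}\Gamma(\delta u_k)\,dt\le o(1).\tag{5.5}$$

By (SC) and Gronwall's inequality, the supremum of the first term over $\lambda$ is at least $c'(\|z_k'\|_\infty^2+\|v_k'\|_2^2)$, with a fixed $c'>0$. On the other hand,
$$\|z_k\|_\infty^2+\|v_k\chi_{E_k}\|_2^2+\varepsilon_k^{-2}\int_{E_k^c}\Gamma(\delta u_k)\,dt=1 .$$
Thus (5.4) and (5.5) give $\min\{c',C/4\}\le0$, which is false. □

## 6. Proof of Theorem 3.3

### 6.1. Common part of the constructions

The problems below are brought to the form (P) in the following way. Time is a state $\tau$ with $\dot\tau=1$, $\tau(0)=0$, so $\delta\tau=0$ on critical directions. An integral cost is $\xi(1)-\xi(0)$, where $\dot\xi$ is the integrand and $\xi(0)=0$. A scalar parameter $r$ is a state with $\dot r=0$. A formula prescribing $y(t)$ stands for its time derivative together with $y(0)=y^0(0)$.

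The reference values of the variables $r,x,s$ below are zero, and their variations are denoted by the same letters. The variation of $(u,y)$ is $(v,z)$.

Suppose we are given points $w_k$ and a path $w^0$ as in Lemma 4.3, unit vectors $e_k\in\mathbb R^n$, and sets $I_k\subset I(w_k)$ with indicator rows $\mathbf 1_{I_k}$. Define
$$e(t)=\sum\psi_k(t)e_k,\qquad\alpha(t)=\sum\psi_k(t)\mathbf 1_{I_k},$$
$$\mathcal L(t,u,y)=-\alpha(t)g(u,y)+|u-u^0(t)|^2 .$$
The functions $e$ and $\alpha$ are $C^\infty$ and vanish on $F$ with all their derivatives. Both $\mathcal L$ and $\mathcal L_t$ vanish along $w^0$, and

$$\mathcal L(t,u,y)\ge|u-u^0(t)|^2\quad\text{on }Z.\tag{6.1}$$

Each problem will have the multiplier $\lambda^0$ with $\mu=(1,0,\dots,0)$, costate $1$ for $\xi$, all other costates zero, multiplier $\alpha$ for $g$, and zero multipliers for sign constraints. In this section the path $w^0$, with $r,x,s$ equal to zero, is the feasible point under examination.

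For parts (a) and (b), take $w_*\in Z$ near which $\kappa$ is unbounded. Choose $w_k$ with $|w_k-w_*|<\rho_k$ and $\kappa(w_k)>1/(c_k\ell_k)$, and put $I_k=I(w_k)$. There are rows $b_k$ supported on $I_k$ and unit vectors $e_k$ with
$$b_kg_y(w_k)e_k=1,\qquad|b_kg_u(w_k)|\le c_k\ell_k .$$

In both parts a critical direction will have $z=\zeta(t)e(t)$ for a continuous scalar $\zeta$, and the linearized cost inequality will read $-\int\alpha g'(w^0)(v,z)\,dt\le0$. Together with the linearized constraints, this forces $g_j'(w_k)(v,z)=0$ a.e. on $O_k''$ for $j\in I_k$. Multiplying by $b_k$, we obtain

$$|\zeta(t)|\le\ell_k|v(t)|\quad\text{a.e. on }O_k''.\tag{6.2}$$

### 6.2. Proof of (a)

With $s$ and $r$ unconstrained, consider
$$\int_0^1(\mathcal L+s^2-2r^2)\,dt\to\min,\qquad g(u,y)\le0,$$
$$\dot x=s,\quad x(0)=0,\qquad y=y^0+(x-rt^{3/4})e .$$
The function $t^{3/4}e(t)$, extended by zero to $t\le0$, is smooth because $e$ is flat at $0$.

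By (6.1), $\lambda^0\in M(C\Gamma)$ for $C=1$ and $\Gamma=|\cdot|^2$. The Hessian of $\overline H$ in $(u,s)$ is twice the identity, and on $\mathcal K$
$$\Omega(\delta w,\lambda^0)=\int_0^1(|v|^2+s^2-2r^2)\,dt .$$

Let $t_k\ge\ell_k$ be the right end of $O_k''$. For a direction in $\mathcal K$, inequality (6.2) with $\zeta=x-rt^{3/4}$ gives
$$|r|\,t_k^{3/4}\le t_k(\|s\|_\infty+\|v\|_\infty).$$
A subsequence of $\{t_k\}$ tends to zero, so $r=0$. Therefore (SC) holds with $C_{\mathcal K}=1$.

Now take $r=\varepsilon$ and $x=\varepsilon\min\{t^{3/4},\varepsilon^{-1/2}t\}$. Then
$$|s|\le\sqrt\varepsilon,\qquad\int s^2dt\le\varepsilon^2(\tfrac98+\varepsilon),\qquad|y-y^0|\le\varepsilon^{5/2}.$$
Let $u(t)$ be a measurable choice of a point of $U(y(t))$ nearest to $u^0(t)$. By (2.2), both $u-u^0$ and $\mathcal L$ are uniformly $O(\varepsilon^{5/2})$. These feasible points converge in $\mathcal W$ to the reference point, and $J\le-\frac78\varepsilon^2+o(\varepsilon^2)<0$.

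### 6.3. Proof of (b)

Put $\bar s=s_1+s_2$ and $\Phi=\bar s^2+12s_1s_2-3r\bar s+r^2$. With $r$ unconstrained, consider
$$\int_0^1(\mathcal L+\Phi)\,dt\to\min,\qquad g(u,y)\le0,\quad s_1,s_2\ge0,$$
$$\dot x=s_1-s_2,\quad x(0)=0,\qquad y=y^0+xe .$$
Again $\lambda^0\in M(C\Gamma)$ for $C=1$ and $\Gamma=|\cdot|^2$. On $\mathcal K_2$ we have $\Omega(\delta w,\lambda^0)=\int(|v|^2+\Phi)\,dt$.

For a direction in $\mathcal K_2$, inequality (6.2) gives
$$\min_{O_k''}|x|\le\int_{O_k''}|v|\,dt\to0.$$
Every point of $F$ is the limit of a subsequence of the intervals $O_k$. Hence $x=0$ on $F$, and so $s_1=s_2$ a.e. on $F$. Completing squares,
$$\Phi=4\bar s^2-3r\bar s+r^2\ge\tfrac14\bar s^2+\tfrac14r^2\quad\text{a.e. on }F,$$
$$\Phi\ge\bar s^2-3r\bar s+r^2\ge\tfrac14\bar s^2-2r^2\quad\text{a.e. off }F.$$
Since $\operatorname{meas}F=9/10$, it follows that
$$\Omega(\delta w,\lambda^0)\ge\|v\|_2^2+\tfrac14\|s\|_2^2+\tfrac1{40}r^2.$$
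This is (SC₂).

A classical chattering variation nevertheless lowers the cost. Take $r=\varepsilon$, and let $s$ alternate between $(\varepsilon,0)$ and $(0,\varepsilon)$ on intervals of length $\varepsilon^2$. Then $|x|\le\varepsilon^3$ and $\Phi=-\varepsilon^2$. Choosing $u$ as in (a), we obtain feasible points at distance $O(\varepsilon)$ from the reference point, with $J=-\varepsilon^2+O(\varepsilon^3)<0$.

### 6.4. Proof of (c)

Take $w_*$ and $L_0$ from Lemma 4.4. By (2.1), there is $K$ such that

$$L_0^2+\tfrac12|(a-\alpha)g''(w)(h,h)|\le K-1\tag{6.3}$$

whenever $w\in Z$, $|w-w_*|\le1$, $|h|\le L_0+1$, $|\alpha|\le\sqrt q$, and $a\ge0$ is supported on $I(w)$ with $ag_u(w)=\alpha g_u(w)$.

Define $L_k>0$ by $L_k^2c_k^2\ell_k=3K$. Lemma 4.4, with $L=L_k$ and $\rho=\rho_k$, gives $\bar w_k$, $I_k$ and $e_k$. For $w=(u,y)$ put
$$G_k(w,r)=\inf_{\tilde u\in U(y+c_kre_k)}\Big\{-c_k\sum_{j\in I_k}g_j(\tilde u,y+c_kre_k)+|\tilde u-u|^2\Big\}.$$
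This function is lower semicontinuous, since $Z$ is closed and the expression in braces is at least $|\tilde u-u|^2$.

There is $r_k>0$ such that $G_k(\bar w_k,r)>(L_kc_kr)^2$ for $0<r\le r_k$. Otherwise, along a sequence $r\downarrow0$, the minimizers would satisfy $|\tilde u-\bar u_k|\le L_kc_kr$ and $g_j=O(r^2)$ for $j\in I_k$. A limit point of $(\tilde u-\bar u_k)/(c_kr)$ would then contradict Lemma 4.4(i).

We may assume that $r_k$ decreases strictly to zero. By Lemma 4.4(ii), lower semicontinuity and the compactness of $[r_{k+1},r_k]$, there is $w_k\in Z$ with $|w_k-w_*|<\rho_k$, $I(w_k)=I_k$, $\kappa(w_k)\le L_0$ and

$$\ell_kG_k(w_k,r)>3Kr^2\quad\text{for } r\in[r_{k+1},r_k].\tag{6.4}$$

Form $w^0,e,\alpha,\mathcal L$ from these data, and consider
$$\int_0^1(\mathcal L-Kr^2)\,dt\to\min,\qquad g(u,y)\le0,\qquad y=y^0+re,\qquad0\le r(0)\le r_1 .$$
If $r\in[r_{k+1},r_k]$, then (6.4) shows that the integral of $\mathcal L$ over $O_k''$ alone exceeds $3Kr^2$. With (6.1), every feasible point therefore satisfies
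$$J\ge\tfrac12\|u-u^0\|_2^2+\tfrac12Kr^2.$$
So the reference point is a strict global minimum.

Let $\lambda\in\Lambda_0$. The equation $\overline H_u=0$ reads $ag_u=\mu_0\alpha g_u$, whence $|a|\le N\mu_0$. The right endpoint is free, so the adjoint equation gives $|p|\le N\mu_0$. The active initial constraints have independent gradients, and transversality gives $1=|\mu|\le N\mu_0$. Thus $\mu_0$ is bounded away from zero on $\Lambda_0$.

Take $r=1$, $z=e$, $v=R(w_k)e$ on $O_k'$, and $v=0$ elsewhere. By (3.1) this direction, with $\delta\xi=0$, is critical. Applying (6.3) to $a/\mu_0$, we get
$$\Omega(\delta w,\lambda)=\int_0^1\Big(\mu_0|v|^2-\mu_0K+\tfrac12(a-\mu_0\alpha)g''(w^0)\big((v,z),(v,z)\big)\Big)dt\le-\mu_0 .$$
Hence (NC) fails. □

## 7. Proof of Theorem 3.5

The control direction $(1,1+y^2)$ strictly decreases all three constraints, so PLIG holds.

We check TS. If $g_1,g_2$ are not both active, the active control gradients are among the rows $(\pm y^2,-1)$, $(-1,0)$ of a matrix with determinant $-1$. Thus $\kappa$ is bounded on bounded sets of such points. If both are active, then $u_1y=0$, so $g_{1y}=g_{2y}=0$ and $\kappa=0$ unless $g_3$ is active too. In the last case $w=0$, and the choice $v=(-e,0)$ shows that $\kappa\le1$.

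Put $\beta_k=\int\psi_k^2\,dt$ and $\psi=\sum\psi_k$. Let $\psi^{\rm odd}$ and $\psi^{\rm ev}$ be the sums over odd and even $k$. Choose inductively decreasing numbers $d_k\in(0,1]$ so small that:

* $y^0:=\sum d_k\theta_k$ is $C^\infty$;
* $r_k:=d_k^2\beta_{k+2}/16$ decreases strictly to zero;
* $2d_{k+2}\le\beta_{k+2}r_{k+1}$.

With the conventions of Section 6.1, consider
$$\int_0^1(u_2+u_1^2-r^2)\,dt\to\min,\qquad g(u,y)\le0,\qquad y=y^0-r\psi,\qquad0\le r(0)\le r_1,$$
$$\int_0^1u_1\psi^{\rm odd}\,dt\le0,\qquad\int_0^1u_1\psi^{\rm ev}\,dt\le0 .$$
The last two inequalities are endpoint constraints on states starting from zero. The reference point is $u=0$, $r=0$.

Take a feasible point with $r\in[r_{k+1},r_k]$. On $O_i'$ we have $u_1\ge r\psi_i-d_i$. Therefore
$$\sum_{i=k+2,\,k+4,\dots}\int u_1\psi_i\,dt\ge r\beta_{k+2}-d_{k+2}\ge\tfrac12r\beta_{k+2}.$$
The integral constraint with the parity of $k$ now forces the integral of $|u_1|$ over $O_1'\cup\dots\cup O_k'$ to be at least $\frac12r\beta_{k+2}$. On this union $y\ge d_k-r\ge d_k/2$. Since $u_2\ge|u_1|y^2$ everywhere,
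$$\int u_2\,dt\ge\tfrac18d_k^2\beta_{k+2}\,r=2r_kr\ge2r^2 .$$
Thus $J\ge r^2>0$. If $r=0$, then $J>0$ unless $u=0$. The reference point is a strict global minimum.

The set $\Lambda_0$ contains the multiplier with $\mu=(1,0,\dots,0)$ and $a=(\frac12,\frac12,0)$. For an arbitrary $\lambda\in\Lambda_0$, let $\nu_1,\nu_2\ge0$ correspond to the integral constraints. Stationarity in the control means that
$$a_1+a_2=\mu_0,\qquad\nu_1\psi^{\rm odd}+\nu_2\psi^{\rm ev}+(a_1-a_2)(y^0)^2=a_3 .$$
On $O_1''\cup O_2''$ we have $a_3=0$. Hence $\nu_1,\nu_2$, and then $|a|$, are at most $N\mu_0$. As in Section 6.4, $\mu_0$ is bounded away from zero.

The direction $r=1$, $z=-\psi$, $v=0$ is critical, because $\psi=0$ wherever $g_3$ is active. Since $g_{yy}=0$ along the reference point, $\Omega(\delta w,\lambda)=-\mu_0$ for every $\lambda\in\Lambda_0$. Hence (NC) fails. □

## 8. Proofs of the lemmas

### 8.1. Proof of Lemma 4.1

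Let $Q$ be the essential range of $w^0$. The bound on $\kappa$ says nothing directly about nearly active constraints. We overcome this by showing that a marginal function is semiconcave.

**Proposition 8.1.** *For each $A\ge1$ there are $\rho,N>0$ with the following property. Let $w=(u,y)\in Q$, let $a\ge0$ be supported on $I(w)$ with $|a|\le A$, and let $w'=(u',y')\in Z$ satisfy $|w'-w|\le\rho$. Then some $u''\in U(y)$ satisfies*
$$-ag(u'',y)+A|u''-u'|^2\le-ag(w')+N|w'-w|\,|y'-y|.\tag{8.1}$$

*Proof.* For $|v-u|\le\rho$ and $|x-y|\le2\rho$, put
$$G(v,x)=\min_{\tilde u\in U(x)}\{-ag(\tilde u,x)+A|\tilde u-v|^2\}\ge0 .$$
By (2.2) and $ag(w)=0$, we have $G\le N\rho$ for small $\rho$. So the minimum is attained, $G$ is lower semicontinuous, and the minimizing points $\tilde w=(\tilde u,x)$ lie within $O(\sqrt\rho)$ of $Q$. For small $\rho$ they belong to a fixed compact subset of $Z$ on which $\kappa$ is bounded.

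Fix such a minimizer. At $\tilde w+(R(\tilde w)h,h)$, the constraints in $I(\tilde w)$ have values $O(|h|^2)$, and the others are negative for small $h$. By (2.2), a correction of the control of size $O(|h|^2)$ restores feasibility. Testing the minimum with the corrected point gives
$$G(v,x+h)\le G(v,x)+l(h)+N_1|h|^2\quad\text{for small }h,\tag{8.2}$$
with $l$ linear. The admissible size of $h$ depends on the point, but $N_1$ does not.

Put $N_2=N_1+1$. We claim that $x\mapsto G(v,x)-N_2|x-y|^2$ is concave. Restrict it to a segment and subtract its chord. If the result were negative somewhere, it would attain an interior minimum. By (8.2), its increment at that point is bounded above by a linear term minus $|h|^2$, which is impossible at a minimum. This proves the claim.

Since $G\ge0$ and $G(u,y)=0$, midpoint concavity yields $G(u,x)\le2N_2|x-y|^2$. Let $\delta=|w'-w|$. For $|x-y|\le2\delta$ we obtain
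$$0\le G(u',x)\le2G(u,x)+2A\delta^2\le N\delta^2 .$$
A concave function bounded in absolute value by $N\delta^2$ on a ball of radius $2\delta$ is $O(\delta)$-Lipschitz on the concentric ball of radius $\delta$. Hence
$$G(u',y)\le G(u',y')+N\delta|y'-y|\le-ag(w')+N\delta|y'-y|,$$
which is (8.1). □

We turn to the lemma. Neither $g$ nor $\Delta_\lambda$ depends on unessential components, so their variations may be set to zero. Choose $N_0$ such that
$$|\partial_w\Theta_\lambda(t,w)|\le N_0|w-w^0(t)|\quad\text{for }\lambda\in\Lambda_0,\ |w-w^0(t)|\le1.$$
Fix $A\ge C+N_0+2N_0^2/C+1$ which also bounds $\|a\|_\infty$ on $\Lambda_0$.

First let $w'=w^0(t)+\delta w\in Z$ with $|\delta w|\le\rho$. Take $u''$ from Proposition 8.1 and put $d=|u''-u'|$. By (8.1), $d=O(\sqrt\rho)$. After decreasing $\rho$, we may assume that $|\delta w|+d<\min\{1,\varepsilon_\Gamma\}$. Then (2.3) gives
$$\Delta_\lambda(t,u'',y^0(t))\ge C|u''-u^0(t)|^2\ge\tfrac C2|\delta u|^2-Cd^2.$$
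Combining this with (4.1) and (8.1), we get
$$\Delta_\lambda(t,w')\ge\tfrac C2|\delta u|^2+(A-C)d^2-N_0(|\delta w|+d)(d+|\delta y|)-N|\delta w||\delta y| .$$
Use $|\delta w|\le|\delta u|+|\delta y|$ and $N_0|\delta u|d\le\frac C8|\delta u|^2+\frac{2N_0^2}Cd^2$. The terms containing $|\delta y|$ total at most $\frac C8|\delta u|^2+d^2+N|\delta y|^2$. The choice of $A$ now gives (4.2), with $N$ independent of $M$.

Taking $\varepsilon\le\rho/2$, it remains to treat $\rho/2\le|\delta u|\le M$. By (2.2), there is $u''\in U(y^0(t))$ with $|u''-u'|\le N_M\varepsilon$. Condition (2.3) and local Lipschitz continuity give
$$\Delta_\lambda(t,w')\ge C\Gamma(\delta u)-N_M'\varepsilon.$$
On this annulus $\Gamma$ has a positive minimum, so (4.2) holds for small $\varepsilon$. □

### 8.2. Proof of Lemma 4.2

Call $v\in L^\infty$ a *selection* if $Dv\le0$ a.e. Let $\mathcal C$ be the convex cone of the images $\int Bv\,dt$ of selections. We use induction on $\dim\operatorname{span}\mathcal C$.

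For each fixed $t$, Hoffman's bound [6] estimates the distance from $v$ to $T(t)=\{v\mid D(t)v\le0\}$ by a constant times $|(D(t)v)_+|$. Passing to a.e. convergent subsequences shows that $\operatorname{dist}(v_k(t),T(t))\to0$ in measure. Hence, for some $\delta_k\to0$, the sets
$$E_k=\{t\mid|v_k(t)|\le k,\ \operatorname{dist}(v_k(t),T(t))\le\delta_k\}$$
have measure tending to $1$. The pointwise projection $\hat v_k$ of $v_k\chi_{E_k}$ onto $T(t)$ is a selection. By the Cauchy–Schwarz inequality, its image $b_k$ tends to $b$.

Suppose that $b\in\operatorname{ri}\mathcal C$, as is always the case in dimension zero. Choose finitely many selections such that the convex hull of their images is a neighborhood of $b$ in $\operatorname{span}\mathcal C$. Put $\vartheta_k=|b-b_k|^{1/2}+1/k$. For large $k$, the vector $b_k+(b-b_k)/\vartheta_k$ is the image of a convex combination $h_k$ of these selections. Then $v_k'=(1-\vartheta_k)\hat v_k+\vartheta_kh_k$ has the required properties.

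Otherwise $b$ is a relative boundary point of $\mathcal C$. There is a row $\pi$ with $\pi b=0$ which is nonnegative, and not identically zero, on $\mathcal C$. Since $\chi_E\hat v_k$ is a selection for every measurable $E$, we have $\pi B\hat v_k\ge0$ a.e. Its integral tends to zero, so $\pi Bv_k\to0$ in measure. Append the row $\pi B$ to $D$. The hypotheses are preserved, and the new cone lies in $\mathcal C\cap\ker\pi$. The induction hypothesis applies. □

### 8.3. Proof of Lemma 4.3

Take $d$ with $g_{ju}d\le-1$ near $w_*$ for $j\in I(w_*)$. For $w_k\in Z$ near $w_*$ and $\theta\in[0,1]$, the error estimate for linear interpolation gives
$$g_j(w_*+\theta(w_k-w_*))\le N\theta(1-\theta)|w_k-w_*|^2 .$$
With this $N$, set
$$w^0=w_*+\sum_k\Big(\theta_k(w_k-w_*)+N\theta_k(1-\theta_k)|w_k-w_*|^2(d,0)\Big).$$
The terms have disjoint supports. For sufficiently small $\rho_k$, the path lies in $Z$ and the $k$th term has $C^k$ norm at most $2^{-k}$. □

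### 8.4. Proof of Lemma 4.4

Let $\nu$ be the least integer such that $\kappa$ is unbounded on some bounded subset of $Z_\nu=\{w\in Z\mid\#I(w)\le\nu\}$. Since $\kappa=0$ on $Z_0$, we have $\nu\ge1$. Choose $w_*\in Z$ such that $\kappa|_{Z_\nu}$ is unbounded in every neighborhood of $w_*$. Let $L_0$ bound $\kappa$ on the part of $Z_{\nu-1}$ within distance $2$ of $w_*$.

Given $L$ and $\rho$, take $\bar w\in Z_\nu$ with $|\bar w-w_*|<\min\{\rho,1\}$ and $\kappa(\bar w)>L$. Put
$$T=\{h\mid g_j'(\bar w)h\le0,\ j\in I(\bar w)\},\qquad T_0=T\cap(-T).$$
By PLIG, $T\ne T_0$. So $T$ has a face $T_1=T_0+\mathbb R_+h_0$ with $h_0\notin T_0$. The set $I_1=\{j\in I(\bar w)\mid g_j'(\bar w)h_0=0\}$ is a proper subset of $I(\bar w)$, and

$$T_1=\Big\{h\in T\ \Big|\ \sum_{j\in I_1}g_j'(\bar w)h=0\Big\}.\tag{8.3}$$

For $A,\delta>0$, let $w_\delta$ minimize
$$-\sum_{j\in I_1}g_j(w)+A|w-\bar w-\delta h_0|^2\quad\text{over }Z .$$
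By (2.2), $Z$ contains a point within $O(\delta^2)$ of $\bar w+\delta h_0$. For small $\delta$, the minimum is therefore at most $N\delta^2$, with $N$ independent of $A$. Hence $|w_\delta-\bar w-\delta h_0|\le\delta\sqrt{N/A}$. Since $g_j'(\bar w)h_0<0$ for $j\in I(\bar w)\setminus I_1$, we can fix $A$ so large that $I(w_\delta)\subset I_1$ for all small $\delta$.

Along some sequence $\delta\to0$, the set $I(w_\delta)=I'$ is constant. It has fewer than $\nu$ elements, which proves (ii).

The Karush–Kuhn–Tucker conditions at $w_\delta$ give
$$\sum_{j\in I_1}g_j'(w_\delta)=b_\delta g'(w_\delta)+O(\delta),$$
where $b_\delta\ge0$ is supported on $I'$. These multipliers are bounded by (2.1). Passing to the limit and using (8.3), we see that every $h\in T$ with $g_j'(\bar w)h=0$ for $j\in I'$ belongs to $T_1$.

Suppose that (i) fails for every unit vector. Then, for each unit $e$, the face $T_1$ contains vectors $(v_+,e)$ and $(v_-,-e)$ with $|v_\pm|\le L$. Both have nonnegative coefficients along $h_0$. Some convex combination of $(v_+,e)$ and $(-v_-,e)$ therefore lies in $T_0$, and it has the form $(v,e)$ with $|v|\le L$. This gives $\kappa(\bar w)\le L$, contrary to the choice of $\bar w$. □
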